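# How Many False Predictors Can a Wrong Link Let In? Universal Bounds on the Deviance in Misspecified Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** When logistic regression is fitted to a binary response with normal predictors and the link is wrong, the deviance of a spurious predictor converges to $\kappa\chi^2_1$ rather than to $\chi^2_1$. We ask how far $\kappa$ can be from 1. We prove that $2\log 2-1\le\kappa<8/5$ for every binary response, every intercept and every signal strength, provided only that the linear predictor of the best logistic approximation has a log-concave density. The lower constant is optimal and the upper one is optimal to within one percent. For normal predictors and balanced classes the range of $\kappa$ is found exactly. Its upper end is $2\log(1+\cosh(\pi/\sqrt6))-1\approx1.158$ for arbitrary links and $\log(2+2\cosh(\pi/\sqrt3))-1\approx1.116$ for monotone ones. Thus in the balanced case no link can raise the asymptotic size of the ordinary 5% test of a spurious predictor above 6.9%. Without a shape condition $\kappa$ is unbounded. As an application we determine which penalties make two-step greedy GIC selection consistent under all links when the number of predictors grows.

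**Keywords** Link misspecification · Deviance test · Generalized Information Criterion · Log-concavity

## 1 Introduction

Let a binary response $y$ depend on $\mathbf x=(1,x_1,\dots,x_p)^\top$ through

$$P(y=1\mid\mathbf x)=q(\mathbf x^\top\boldsymbol\beta),\tag{1}$$

where $q:\mathbb R\to(0,1)$ is unknown, and suppose that the logistic function $\sigma(s)=e^s/(1+e^s)$ is used in place of $q$. The maximum likelihood estimator then converges to the Kullback–Leibler projection $\boldsymbol\beta^*$. Denote by $t$ and $t^*$ the supports of $\boldsymbol\beta$ and $\boldsymbol\beta^*$, with the intercept always included. For normal predictors, Ruud's theorem [10] says that the slopes of $\boldsymbol\beta^*$ are $\eta$ times those of $\boldsymbol\beta$. Hence $t^*=t$ whenever $\eta\ne0$.

Mielniczuk and Teisseyre [9] proved that $\eta\neq0$ for monotone nonconstant $q$, and that for fixed $p$ a two-step procedure based on the Generalized Information Criterion (GIC) recovers $t^*$. Their simulations with normal predictors show a marked asymmetry. The link strongly affects the chance of finding the true predictors, but it hardly affects the false discovery rate. Their theory does not address this, since it only requires the deviance of a spurious predictor to be $O_P(1)$. Was the stability due to the particular links tried, or is there a limit to the overfitting that any link can cause?

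The question concerns one number. Put $S=\mathbf x^\top\boldsymbol\beta^*$ and

$$\kappa=\frac{E(y-\sigma(S))^2}{E\,\sigma(S)(1-\sigma(S))}.\tag{2}$$

For normal predictors the deviance of a spurious variable tends to $\kappa\chi^2_1$. That a scalar correction suffices goes back to Li and Duan [8]. Shah and Bühlmann [11] identify this factor in generalized linear models, when the tested variable has a linear homoscedastic regression on the others, and propose to estimate it. Sample versions of the numerator and denominator also underlie the goodness-of-fit test of Copas [3] and the coefficients of determination compared by Tjur [13]. To our knowledge the possible values of $\kappa$ have not been studied. It is not evident that they are bounded, as the denominator vanishes when the signal grows or when one class becomes rare.

The closest general guarantees are of a different kind. Chardon, Lerasle and Mourtada [1] bound the excess risk of the misspecified estimator in finite samples, with unspecified constants and a factor $\log^4\|\boldsymbol\beta^*\|$. Kubkowski and Mielniczuk [7] prove consistency of GIC under misspecification for subgaussian predictors and very large $p$, with a penalty of larger order than $\log p$. The explicit penalty constants of Chen and Chen [2] assume a correct model. So does the rescaled chi-square limit in [12], which arises when $p$ is proportional to $n$.

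Our first aim is to find the range of $\kappa$. Theorem 1 bounds it by absolute constants whenever $S$ has a log-concave density, with no assumption on the response. Theorem 2 gives the exact range in the symmetric case, and Proposition 1 shows that a shape condition is needed. Our second aim is to draw the consequences for selection when $p$ grows, a case left open in [9]. For $p=o(\sqrt n)$ the critical penalty of the two-step procedure is $2\kappa\log p$ (Theorem 3). This gives explicit penalties that work under every link (Corollary 1).

One constant is not determined exactly. For unbalanced classes we show only that the supremum of $\kappa$ lies between $1.585$ and $1.6$.

Section 2 fixes notation and gives the basic identity. The bounds on $\kappa$ are proved in Sect. 3 and applied to testing and selection in Sect. 4. Section 5 lists the resulting numerical values. Proofs of the technical lemmas are in the Appendix.

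## 2 Preliminaries

The projection satisfies $E\,\mathbf x(y-\sigma(S))=0$. In particular,

$$E(y-\sigma(S))=0,\qquad E\,S(y-\sigma(S))=0.\tag{3}$$

We call a pair $(y,S)$ *admissible* if $y\in\{0,1\}$, $E|S|<\infty$ and (3) holds. Our bounds apply to admissible pairs, so they do not need the single-index form (1). We write

$$r(s)=P(y=1\mid S=s),\qquad \sigma'=\sigma(1-\sigma),\qquad h=E\sigma'(S).$$

If $S$ has density $g$, then $w=\sigma'g/h$ is also a probability density. Integrals without limits are over $\mathbb R$.

A *normal model* is a model (1) with nondegenerate jointly normal predictors and $t^*\ne\{0\}$. In such a model $S$ is a nondegenerate normal variable and, by Ruud's theorem, an affine function of $\mathbf x^\top\boldsymbol\beta$. The model is *balanced* if $P(y=1)=1/2$, which by (3) is equivalent to $ES=0$. It is *monotone* if $q$ is monotone. In that case $r$ is nondecreasing, because $\operatorname{cov}(S,y)=\operatorname{cov}(S,\sigma(S))>0$.

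For an affine function $\ell$ define

$$G^1_\ell=\frac{\ell}{\sigma}-1,\qquad G^0_\ell=\frac{1-\ell}{1-\sigma}-1.$$

**Lemma 1** *Let $(y,S)$ be admissible and let $S$ have a density. For every affine $\ell$,*

$$\frac{\kappa-1}{2}=\frac1h\,E\,(y-\sigma(S))(\ell(S)-\sigma(S))=\int\big[rG^1_\ell+(1-r)G^0_\ell\big]w.\tag{4}$$

*Proof* For $y\in\{0,1\}$ we have $(y-\sigma)^2-\sigma'=2(y-\sigma)(1/2-\sigma)$. By (3), the constant $1/2$ may be replaced with $\ell(S)$ under the expectation. Finally, $(y-\sigma)(\ell-\sigma)=\sigma'G^y_\ell$. ∎

We shall compare $g$ with the improper densities $e^{-\theta s}$. For $0<\theta<1$ put $N_\theta=\pi/\sin\pi\theta$ and $m_\theta=\pi\cot\pi\theta$. The beta integral, its derivative in $\theta$ and an integration by parts give

$$\int\sigma e^{-\theta s}ds=N_\theta,\qquad\int s\,\sigma e^{-\theta s}ds=N_\theta m_\theta,\qquad\int\sigma^2e^{-\theta s}ds=(1-\theta)N_\theta.\tag{5}$$

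For $|\theta|<1$ let

$$Z(\theta)=\int\sigma'e^{-\theta s}ds=\frac{\pi\theta}{\sin\pi\theta},\qquad w_\theta(s)=\frac{\sigma'(s)e^{-\theta s}}{Z(\theta)},$$

with $Z(0)=1$.

## 3 The Range of the Inflation Factor

Define

$$\kappa_0=2\log2-1=0.3862\ldots,$$

$$\kappa_1=2\log\Big(1+\cosh\frac{\pi}{\sqrt6}\Big)-1=1.1578\ldots,\qquad\kappa_2=\log\Big(2+2\cosh\frac{\pi}{\sqrt3}\Big)-1=1.1158\ldots$$

The following two theorems are the main results of the paper.

**Theorem 1** *If $(y,S)$ is admissible and $S$ has a log-concave density, then*

$$\kappa_0\le\kappa<8/5.$$

*Every number in $(\kappa_0,1.585]$ is the value of $\kappa$ in some normal model.*

The shape condition holds whenever $S$ is nonconstant and the predictors in $t^*$ have a log-concave joint density.

**Theorem 2** *Let $(y,S)$ be admissible and let $S$ have an even density which is nonincreasing on $(0,\infty)$. Then $\kappa_0<\kappa<\kappa_1$. If moreover $r(s)\ge r(-s)$ for $s>0$, then $\kappa<\kappa_2$.*

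*The set of values of $\kappa$ is exactly $(\kappa_0,\kappa_1)$ for balanced normal models, and exactly $(\kappa_0,\kappa_2)$ for balanced monotone normal models.*

Symmetry and monotonicity alone do not bound $\kappa$.

**Proposition 1** *For $B>1$ let $K(B)$ be the supremum of $\kappa$ over admissible pairs with $|S|\le B$. Then*

$$\frac{B}{2+\log B}\le K(B)\le1+\frac{B+1}{\log B},$$

*so that $K(B)\sim B/\log B$ as $B\to\infty$. The lower bound holds already for symmetric $S$, nondecreasing $r$ and $P(y=1)=1/2$.*

The proofs of the theorems use four lemmas, which are proved in the Appendix. The first is an instance of the cut criterion of Karlin and Novikoff [6]. Reducing log-concave densities to log-affine ones is a familiar device, see e.g. [5].

**Lemma 2** *If $g$ is a log-concave density, there is $\theta\in(-1,1)$ such that $\int\varphi w\le\int\varphi w_\theta$ for all nonnegative convex $\varphi$.*

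**Lemma 3** *For every $\theta\in(-1,1)$ there are an affine $\ell$ and a nonnegative convex $\varphi\ge\max(G^0_\ell,G^1_\ell)$ such that $\int\varphi w_\theta<3/10$.*

**Lemma 4** *Let $F_a=\min\{a(1-\sigma),(1-a)\sigma\}-\sigma'\log2$. If $|\theta|\le0.4$ and $a=(1-\theta)/2$, then $\int F_ae^{-\theta s}ds\ge0$.*

The last lemma produces normal models. Let $0\le\theta<1$. A *$\theta$-profile* is a measurable $q:\mathbb R\to[0,1]$ which vanishes near $-\infty$, equals 1 near $+\infty$ if $\theta=0$, and satisfies

$$\int(q-\sigma)e^{-\theta s}ds=\int s(q-\sigma)e^{-\theta s}ds=0.\tag{6}$$

Its inflation factor is

$$\kappa(q,\theta)=\frac1{Z(\theta)}\int\big[q(1-\sigma)^2+(1-q)\sigma^2\big]e^{-\theta s}ds.$$

The computation in Lemma 1 applies equally to profiles, with $r=q$, $g=e^{-\theta s}$ and $h=Z(\theta)$.

**Lemma 5** *Let $q$ be a $\theta$-profile. Every number strictly between $1$ and $\kappa(q,\theta)$ is the value of $\kappa$ in a normal model with one predictor. The model can be taken monotone if $q$ is nondecreasing, and balanced if $\theta=0$ and $q(s)+q(-s)=1$ a.e. If both conditions hold, it has both properties.*

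*Proof (Theorem 2)* We first construct the extremal profiles. For the step function $q=1_{(c,\infty)}$, direct integration gives

$$\int(q-\sigma)=-c,\qquad\int s(q-\sigma)=\frac{\pi^2}6-\frac{c^2}2,\qquad\int\big[q(1-\sigma)^2+(1-q)\sigma^2\big]=\log(2+2\cosh c)-1.$$

All three expressions are affine in $q$. Hence a $[0,1]$-valued function $q=\sum_j\omega_j1_{(b_j,\infty)}$ with $\sum\omega_j=1$ is a $0$-profile if and only if $\sum\omega_jb_j=0$ and $\sum\omega_jb_j^2=\pi^2/3$. In that case

$$\kappa(q,0)=\sum_j\omega_j\log(2+2\cosh b_j)-1.$$

Put $c_1=\pi/\sqrt6$ and $c_2=\pi/\sqrt3$. We use three choices.

- Weights $(1,-1,1)$ at $(-c_1,0,c_1)$ give a profile $q_1$ with $\kappa(q_1,0)=\kappa_1$.
- Weights $(1/2,1/2)$ at $(-c_2,c_2)$ give a nondecreasing profile $q_2$ with $\kappa(q_2,0)=\kappa_2$.
- Weights $\pi^2/(6M^2)$ at each of $\pm M$, with the remaining weight at $0$, give nondecreasing profiles whose factor tends to $\kappa_0$ as $M\to\infty$.

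The value 1 is taken by a correctly specified model. By Lemma 5, all the values claimed in the theorem therefore occur.

For the lower bound, observe that

$$(y-\sigma)^2\ge\min(\sigma,1-\sigma)^2=\sigma'e^{-|s|},\qquad\int\sigma'e^{-|s|}=\kappa_0.$$

The functions $e^{-|s|}$ and $g$ are both nonincreasing in $|s|$. The first is strictly decreasing and the second is not a.e. constant. Chebyshev's association inequality for the probability density $\sigma'$ gives $\kappa h>\kappa_0h$.

For the upper bounds, take $i=1$ in the general case and $i=2$ when $r(s)\ge r(-s)$ for $s>0$. Put

$$T(s)=\tanh(s/2),\qquad\lambda_i=T(c_i)/c_i,\qquad Q(s)=r(s)-r(-s).$$

Lemma 1 with $\ell=(1+\lambda_is)/2$ and the symmetry of $g$ yield

$$(\kappa-1)h=\int_0^\infty(Q-T)(\lambda_is-T)\,g\,ds.\tag{7}$$

By concavity of $T$, the factor $\lambda_is-T$ is negative on $(0,c_i)$ and positive on $(c_i,\infty)$. We have $-1\le Q\le1$, and $Q\ge0$ if $i=2$. The integrand is therefore pointwise largest for $Q_i(s)=q_i(s)-q_i(-s)$. Set

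$$\Gamma_i=\frac{(Q_i-T)(\lambda_is-T)}{2\sigma'}.$$

Since $h=2\int_0^\infty\sigma'g$, we obtain

$$(\kappa-\kappa_i)h\le2\int_0^\infty(\Gamma_i-\kappa_i+1)\sigma'g,\qquad\int_0^\infty(\Gamma_i-\kappa_i+1)\sigma'=0.\tag{8}$$

The second relation is (7) for the profile $q_i$. We claim that $\Gamma_i-\kappa_i+1$ changes sign exactly once, from negative to positive. We use $4\sigma'=1-T^2$.

On $(0,c_1)$ we have $\Gamma_1=(1+e^s)(T-\lambda_1s)$. Since $\lambda_1>0.44$ and $s\ge2T+2T^3/3$,

$$T-\lambda_1s\le0.12\,T-0.88\,T^3/3<0.03.$$

As $1+e^{c_1}<4.61$, it follows that $\Gamma_1<0.14<\kappa_1-1$ on this interval.

On $(0,c_2)$, using $\lambda_2>0.396$,

$$\Gamma_2=\cosh s-1-\lambda_2s\sinh s=\sum_{j\ge1}\frac{1-2j\lambda_2}{(2j)!}s^{2j}\le0.104s^2-0.024s^4<0.113<\kappa_2-1.$$

On $(c_i,\infty)$ we have $\Gamma_i=2(1+\lambda_is)/(1+T)-2$. Its derivative has the sign of $\lambda_i(1+T)-(1+\lambda_is)T'$. At $c_i$ this expression equals $(1+T)(\lambda_i-T')>0$, and its own derivative is $-(1+\lambda_is)T''>0$. Hence $\Gamma_i$ increases strictly from $0$ to $\infty$ on this interval, which proves the claim.

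Let $s_0$ be the point of the sign change. By the second relation in (8), we may replace $g$ with $g-g(s_0)$ in the first. The integrand is then nonpositive and not a.e. zero, so $\kappa<\kappa_i$. ∎

*Proof (Theorem 1)* Take $\theta$ from Lemma 2 and then $\ell,\varphi$ from Lemma 3. By (4),

$$\frac{\kappa-1}2\le\int\varphi w\le\int\varphi w_\theta<\frac3{10},$$

which is the upper bound.

For the lower bound, (4) with $\ell\equiv a$ gives $(\kappa-\kappa_0)h\ge2\int F_ag$. It is thus enough to find $a\in[1-\log2,\log2]$ with $\int F_ag\ge0$. We may assume that $g$ is positive and continuous. Indeed, convolutions of $g$ with normal densities of small variance are positive, continuous and log-concave, and they converge to $g$ in $L^1$. Since $F_a$ is bounded and uniformly Lipschitz in $a$, we can pass to the limit along a subsequence of the corresponding values of $a$.

Let $|\theta|<\kappa_0$ and $a=(1-\theta)/2$, so that $1-\log2<a<\log2$. Then $F_a\ge0$ exactly on the interval $[u_\theta,v_\theta]$ defined by

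$$\sigma(u_\theta)=1-\frac{1-a}{\log2},\qquad\sigma(v_\theta)=\frac a{\log2}.$$

As $\theta\uparrow\kappa_0$, we have $u_\theta\to-\infty$ while $v_\theta$ has a finite limit. As $\theta\downarrow-\kappa_0$, we have $v_\theta\to\infty$ while $u_\theta$ has a finite limit. Since $g$ is bounded, the continuous function

$$\theta\mapsto g(u_\theta)e^{\theta u_\theta}-g(v_\theta)e^{\theta v_\theta}$$

is negative near $\kappa_0$ and positive near $-\kappa_0$. Choose a zero $\theta$, and let $C>0$ be the common value of the two terms. The log-concave function $g(s)e^{\theta s}$ is at least $C$ on $[u_\theta,v_\theta]$ and at most $C$ elsewhere. By Lemma 4,

$$\int F_ag\ge C\int F_ae^{-\theta s}ds\ge0.$$

In view of Theorem 2 and Lemma 5, it remains to find a profile with factor above $1.585$. Let $0<\theta<1$ and let $q$ be $[0,1]$-valued and zero near $-\infty$. By (5), $q$ is a $\theta$-profile exactly when $qe^{-\theta s}/N_\theta$ is the density of a random variable $W$ with mean $m_\theta$. Identity (4) with $\ell=0$ then reads

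$$\kappa(q,\theta)=1+\frac2\theta\big(1-\theta-E\sigma(W)\big).\tag{9}$$

Take $\theta=0.7$, for which $N_\theta=3.8832\ldots$ and $m_\theta=-2.2825\ldots$. Let $I$ be the interval of length $0.8$ with midpoint $m_\theta+0.4\coth(0.28)-1/\theta$. The density proportional to $e^{-\theta s}$ on $I$ has mean $m_\theta$ and variance $\theta^{-2}-0.16/\sinh^2(0.28)<0.0526$. Moreover $\int_Ie^{-\theta s}ds>3.9>N_\theta$, so a multiple of $1_I$ with coefficient less than 1 is a $\theta$-profile. Since $\sigma(m_\theta)<0.0926$ and $\sigma''\le\sqrt3/18<0.0963$, Taylor's formula gives $E\sigma(W)<0.0952$. By (9), $\kappa(q,\theta)>1.585$. ∎

*Remark 1* For monotone links the balance condition cannot be dropped from Theorem 2. Take $\theta=3/4$, $c=m_\theta-1/\theta$ and $q=b\,1_{(c,\infty)}$ with $b=\theta N_\theta e^{\theta c}=0.1161\ldots$. This is a nondecreasing $\theta$-profile. Using (5) and $\sigma(s)\ge e^s/(1+e^c)$ for $s\le c$, we get $E\sigma(W)\le b-3\sigma(c)<0.083$. By (9) and Lemma 5, there are monotone normal models with $\kappa>1.44$.

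*Proof (Proposition 1)* Put $U=(2y-1)S$, and let $\tilde E$ denote expectation with weight $\sigma'(S)/h$. Then $\kappa=\tilde Ee^{-U}$, and the second equation in (3) becomes $\tilde E\,U(1+e^{-U})=0$. With $\lambda=1/\log B$ it follows that

$$\kappa\le\max_{|u|\le B}\{e^{-u}+\lambda u(1+e^{-u})\}.$$

For $u\ge0$ the expression in braces is at most $1+\lambda(B+1)$. For $u=-v<0$ it is at most $e^v(1-\lambda v)\le\lambda e^{1/\lambda-1}<\lambda B$. This proves the upper bound.

For the lower bound put $v=\log B$. Let $S$ be symmetric on $\{\pm v,\pm B\}$, with $r(-B)=0$, $r(\pm v)=1/2$ and $r(B)=1$. The first equation in (3) holds by symmetry. Choose the masses so that the weighted probability $\omega$ of $\{|S|=v\}$ satisfies $\omega v\sinh v=(1-\omega)B(1+e^{-B})$. Then the second equation holds too, and

$$\kappa\ge\omega\cosh v\ge\frac{B\cosh v}{B+v\sinh v}\ge\frac B{2+\log B}.\qquad∎$$

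## 4 Testing and Two-Step Selection Under an Arbitrary Link

We observe $n$ independent copies of $(\mathbf x,y)$. For a model $m\subseteq f=\{0,\dots,p\}$ containing $0$, let $l_m$ be the supremum of the logistic log-likelihood, and put

$$D_{m,m'}=2(l_{m'}-l_m),\qquad GIC(m)=-2l_m+a_n|m|.$$

The procedure of [9] orders the predictors as $j_1,\dots,j_p$ by decreasing $D_{f\setminus\{j\},f}$. Its output $\hat t_{gr}$ minimizes GIC over the nested family $\{0\},\{0,j_1\},\{0,j_1,j_2\},\dots,f$.

We allow $p$ to depend on $n$ and make the following assumptions.

**(A1)** The set $t$ and the law of $(\mathbf x_t,y)$ do not depend on $n$, and $E\|\mathbf x_t\|^4<\infty$. The projection on model $t$ exists and all its slopes are nonzero.

**(A2)** The other $k=p+1-|t|$ predictors equal $A\mathbf x_t+\mathbf u$, where $A$ is a nonrandom matrix and $\mathbf u\sim N(0,\Omega)$ is independent of $(\mathbf x_t,y)$. The smallest eigenvalue of $E\mathbf x\mathbf x^\top$ is bounded away from zero.

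**(A3)** $p=o(\sqrt n)$ and $a_n=o(n)$.

The representation in (A2) is automatic in normal models. Under (A1)–(A2), the projection on $t$ padded with zeros solves the score equations of the full model. Thus $t^*=t$, and $\kappa$ does not depend on $n$.

**Theorem 3** *Assume (A1)–(A3) and $p\to\infty$.*

*(i) If $\liminf a_n/\log p>2\kappa$, then $P(\hat t_{gr}=t)\to1$.*

*(ii) If $\limsup a_n/\log p<2\kappa$ and $\Omega$ is diagonal, then $P(\hat t_{gr}=t)\to0$.*

For $\kappa=1$ the threshold is the familiar $2\log p$ of Foster and George [4]. Theorems 1 and 2 remove the unknown $\kappa$ from it.

**Corollary 1** *Let $p\to\infty$, $p=o(\sqrt n)$ and $a_n/\log p\to c\in(0,\infty)$. Call $c$ sufficient for a class of normal models if $P(\hat t_{gr}=t)\to1$ along every sequence in the class which satisfies (A1)–(A2).*

*(i) For balanced monotone models, $c$ is sufficient if and only if $c\ge2\kappa_2$.*

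*(ii) For balanced models, $c$ is sufficient if and only if $c\ge2\kappa_1$.*

*(iii) For all normal models, $c\ge3.2$ is sufficient and $c<3.17$ is not.*

The proof of Theorem 3 rests on a uniform quadratic approximation. For $m\supseteq t$, let $\Pi_m$ be the orthogonal projection of $\mathbb R^k$ on the span of the columns of $\Omega^{1/2}$ indexed by $m\setminus t$.

**Lemma 6** *Assume (A1)–(A3).*

*(i) There are $\boldsymbol\zeta\sim N(0,I_k)$ and $\hat\kappa\xrightarrow{P}\kappa$ such that*

$$\max_{t\subseteq m\subseteq m'}\Big|\sqrt{D_{m,m'}}-\sqrt{\hat\kappa}\,\|(\Pi_{m'}-\Pi_m)\boldsymbol\zeta\|\Big|\xrightarrow{P}0.$$

*(ii) There are random variables $R_n>0$ with $1/R_n=O_P(1)$ such that $P(\min_{m\not\supseteq t}D_{m,t}\ge nR_n)\to1$.*

*Proof (Theorem 3)* The inequalities below hold with probability tending to 1. For $j\in t\setminus\{0\}$, Lemma 6 gives $D_{f\setminus\{j\},f}\ge D_{f\setminus\{j\},t}\ge nR_n$. It also gives $\max_{j\notin t}D_{f\setminus\{j\},f}\le D_{t,f}=O_P(p)$. Hence $t$ belongs to the nested family. In addition, for all $m\not\supseteq t$,

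$$GIC(m)-GIC(t)\ge nR_n-a_n|t|>0.$$

For (i), choose $b>2$ with $\kappa b<\liminf a_n/\log p$, and then $\lambda\in(1/b,1/2)$. There are at most $p^d$ models $m\supset t$ with $|m\setminus t|=d$. For each of them $\|\Pi_m\boldsymbol\zeta\|^2\sim\chi^2_d$. By Chernoff's bound,

$$P\big(\exists\,m\supsetneq t:\ \|\Pi_m\boldsymbol\zeta\|^2>b|m\setminus t|\log p\big)\le\sum_{d\ge1}\Big(\frac{p^{1-\lambda b}}{\sqrt{1-2\lambda}}\Big)^d\to0.$$

Lemma 6 (i) now gives $D_{t,m}<a_n|m\setminus t|$ simultaneously for all $m\supsetneq t$. Thus $t$ is the unique minimizer of GIC.

For (ii), $\Omega$ is diagonal, so both $\sqrt{D_{f\setminus\{j\},f}}$ and $\sqrt{D_{t,t\cup\{j\}}}$ equal $\sqrt{\hat\kappa}\,|\zeta_j|+o_P(1)$, uniformly in $j\notin t$. Let $\hat\jmath$ be the highest ranked spurious predictor. Since $\max_j\zeta_j^2/\log p\xrightarrow{P}2$, we get $D_{t,t\cup\{\hat\jmath\}}/\log p\xrightarrow{P}2\kappa$. The model $t\cup\{\hat\jmath\}$ thus belongs to the nested family and has smaller GIC than $t$. ∎

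*Proof (Corollary 1)* Sufficiency follows from Theorem 3 (i), because the upper bounds in Theorems 1 and 2 are strict. In the remaining cases those theorems give a model in the class with $2\kappa>c$. Keep its true predictors, add independent standard normal ones, and apply Theorem 3 (ii). ∎

Lemma 6 (i) contains the known limit $\kappa\chi^2_d$ for the deviance of $d$ spurious predictors. Combining it with Theorems 1 and 2 gives the following bound for the uncorrected test.

**Corollary 2** *Let $p$ be fixed, assume (A1)–(A2), and let $S$ have a log-concave density. If $t\subseteq m\subset m'$ and $d=|m'\setminus m|\ge1$, then*

$$\lim_{n\to\infty}P(D_{m,m'}>\chi^2_{d,1-\alpha})<P\big(\chi^2_d>\tfrac58\chi^2_{d,1-\alpha}\big).$$

*The supremum of this limit equals $P(\chi^2_d>\chi^2_{d,1-\alpha}/\kappa_1)$ over balanced normal models, and $P(\chi^2_d>\chi^2_{d,1-\alpha}/\kappa_2)$ over balanced monotone ones.*

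## 5 Numerical Values

Table 1 evaluates Corollaries 1 and 2. Its last column concerns BIC, that is $a_n=\log n$, with $p=\lfloor n^\gamma\rfloor$ and $0<\gamma<1/2$. Here $c=1/\gamma$, and the column gives the critical $\gamma$ for consistency over the whole class.

**Table 1** Worst cases for normal predictors, computed from the formulas above

| Class of models | Supremum of $\kappa$ | Size of the 5% test, $d=1$ | Critical $a_n/\log p$ | Critical $\gamma$ for BIC |
|---|---|---|---|---|
| Correctly specified | 1 | 0.050 | 2 | 0.5 |
| Balanced, monotone | 1.116 | 0.064 | 2.232 | 0.448 |
| Balanced | 1.158 | 0.069 | 2.316 | 0.432 |
| All | 1.585 to 1.6 | 0.119 to 0.122 | 3.17 to 3.2 | 0.3125 to 0.316 |

With balanced classes and few candidate predictors, no link can add many false discoveries in large samples. This agrees with the simulations in [9]. With many candidates, even a small inflation matters. For example, when $p=\lfloor n^{0.46}\rfloor$, BIC is consistent under the logistic link but fails with probability tending to 1 in some balanced monotone normal model. Ruud's constant does not reveal this failure, since the models constructed in Lemma 5 have $\eta$ arbitrarily close to 1.

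## Appendix A: Auxiliary Lemmas

### A.1 Proof of Lemma 2

The mean of $w_\theta$ is $-Z'(\theta)/Z(\theta)$. It is continuous on $(-1,1)$ and tends to $\mp\infty$ as $\theta\to\pm1$. Choose $\theta$ so that $w$ and $w_\theta$ have the same mean.

The ratio $w/w_\theta$ is log-concave, so $I=\{w>w_\theta\}$ is an interval. It has positive length, because $g$ is integrable and $e^{-\theta s}$ is not. It is not the whole line, because both densities have mass 1. If it were a half-line with endpoint $a$, then $(s-a)(w-w_\theta)$ would have constant sign and a nonzero integral, contrary to the equality of means. So $I$ is bounded.

Let $\ell$ be the affine function agreeing with $\varphi$ at the endpoints of $I$. Then $(\varphi-\ell)(w-w_\theta)\le0$ everywhere, while $\int\ell(w-w_\theta)=0$. ∎

### A.2 Proof of Lemma 3

Replacing $\ell(s)$ with $1-\ell(-s)$ reflects the function $\max(G^0_\ell,G^1_\ell)$, so we may assume $\theta\ge0$. We omit the subscript $\ell$ and use

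$$G^1=\ell(1+e^{-s})-1,\qquad G^0=(1-\ell)(1+e^s)-1.$$

For $\theta>0$, (5) gives

$$\int G^0w_\theta=\frac{1-\theta-\ell(m_\theta)}{\theta}.\tag{10}$$

*Case 1: $0\le\theta\le1/2$.* Take $\ell=1/2+s/5$ and $\varphi=1/6+(|s|-3)_+/5$. The function $\max(G^0,G^1)$ is even, so consider $s\ge0$.

There $G^1$ is convex with derivative at most $1/5$, and $G^1(0)=0$, $G^1(3)<0.155$. Hence $G^1\le\varphi$. Expanding $e^s$ and dropping the negative terms of degree at least five gives

$$G^0\le\Big(\frac s{10}-\frac{s^3}{60}\Big)+\Big(\frac{s^2}{20}-\frac{s^4}{80}\Big)\le\frac{\sqrt2}{15}+\frac1{20}<\frac16.$$

Under $w_\theta$, the density of $|s|$ is proportional to $\sigma'(s)\cosh\theta s$. This family has monotone likelihood ratio in $\theta\ge0$. Using $\sigma'\le e^{-|s|}$ and $Z(1/2)=\pi/2$, we obtain

$$\int\varphi w_\theta\le\int\varphi w_{1/2}\le\frac16+\frac2{5\pi}\Big(4e^{-3/2}+\frac49e^{-9/2}\Big)<0.29.$$

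*Case 2: $0.77\le\theta<1$.* Take $\ell=0$ and $\varphi=G^0=e^s$. By (10), $\int\varphi w_\theta=(1-\theta)/\theta<0.3$.

*Case 3: $1/2\le\theta\le0.77$.* For an integer $j\ge6$ put

$$u=\log(j-1),\qquad b=(j-1)/j^2,\qquad s_j=j-2-u,$$

and note that $s_j\ge u>1$. Let $\ell(s)=1/j+b(s+u)$, the tangent to $\sigma$ at $-u$. Then

$$1-\ell=b(s_j+2-s),\qquad(G^0)''=b(s_j-s)e^s.$$

Let $\varphi$ equal $G^0$ on $(-\infty,s_j]$ and the tangent line of $G^0$ at $s_j$ on $(s_j,\infty)$. It is convex, and $\varphi=G^0+R$ with

$$R(s)=1_{\{s>s_j\}}\int_{s_j}^s(s-v)\,b(v-s_j)e^v\,dv\ge0.$$

We check that $\varphi\ge G^1$. On $(-\infty,0]$ we have $\ell\le\sigma$ by convexity of $\sigma$. Also

$$1-\ell(s_j)=2b\ge1/j=1-\sigma(u)\ge1-\sigma(s_j),$$

so $\ell\le\sigma$ on $[0,s_j]$ by concavity. Thus $G^1\le0\le G^0$ on $(-\infty,s_j]$. For $s>s_j$ we have $\varphi'=b(e^{s_j}-1)\ge b$, whereas $(G^1)'=b+(b-\ell)e^{-s}\le b$. Hence $\varphi\ge\max(G^1,0)$ everywhere.

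Next, $\sigma'\le e^{-s}$ and Fubini's theorem give

$$\int R\,\sigma'e^{-\theta s}ds\le\frac{be^{-\theta s_j}}{\theta^2(1+\theta)^2}.$$

Together with (10), this yields $\theta\big(\int\varphi w_\theta-0.3\big)\le A_j(\theta)+B_j(\theta)$, where

$$A_j(\theta)=1-1.3\,\theta-\frac1j-b(u+\pi\cot\pi\theta),\qquad B_j(\theta)=\frac{be^{-\theta s_j}\sin\pi\theta}{\pi\theta^2(1+\theta)^2}.$$

On $[1/2,1)$ the function $A_j$ is convex and $B_j$ is decreasing. On an interval $[\theta_1,\theta_2]$ their sum is therefore at most $\max\{A_j(\theta_1),A_j(\theta_2)\}+B_j(\theta_1)$. The following values are rounded upwards.

| $[\theta_1,\theta_2]$ | $j$ | $A_j(\theta_1)$ | $A_j(\theta_2)$ | $B_j(\theta_1)$ |
|---|---|---|---|---|
| $[0.50,0.60]$ | 6 | $-0.0401$ | $-0.0284$ | $0.0238$ |
| $[0.60,0.68]$ | 8 | $-0.0061$ | $-0.0037$ | $0.0032$ |
| $[0.68,0.72]$ | 11 | $-0.0004$ | $-0.0024$ | $0.0002$ |
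| $[0.72,0.77]$ | 16 | $-0.0048$ | $-0.0133$ | $0.0001$ |

The bound is negative in every row. ∎

### A.3 Proof of Lemma 4

By reflection assume $0\le\theta\le0.4$. For $\theta=0$ the integral is zero, so let $\theta>0$. Put $\alpha_j=\sum_{i\ge1}(-1)^{i-1}i^{-j}$. Expanding $e^{-\theta s}$ gives

$$\Lambda(\theta):=\int_{-\infty}^0\sigma e^{-\theta s}ds=\sum_{j\ge0}\alpha_{j+1}\theta^j,\qquad\int_0^\infty(1-\sigma)e^{-\theta s}ds=\Lambda(-\theta).$$

Integration by parts gives $Z(\theta)=1+\theta(\Lambda(\theta)-\Lambda(-\theta))$. The minimum in $F_a$ equals $(1-a)\sigma$ where $\sigma\le a$, and $a(1-\sigma)$ elsewhere. Therefore, using $\alpha_1=\log2$,

$$\int F_ae^{-\theta s}ds=(1-a)\Lambda(\theta)+a\Lambda(-\theta)-C-Z(\theta)\log2=\sum_{j\ge1}(\alpha_{2j+1}-\kappa_0\alpha_{2j})\theta^{2j}-C,$$

where $C=\int_{\{a<\sigma<1/2\}}(\sigma-a)e^{-\theta s}ds$.

Every coefficient of the series exceeds $0.55$. For $j=1$ use $\alpha_3>7/8$ and $\alpha_2=\pi^2/12$. For $j\ge2$ use $\alpha_{2j+1}>31/32$ and $\alpha_{2j}<1$. The series is thus at least $0.55\,\theta^2/(1-\theta^2)$.

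The substitution $v=1-2\sigma(s)$ gives

$$C=\int_0^\theta(\theta-v)\psi(v)\,dv,\qquad\psi(v)=(1+v)^{\theta-1}(1-v)^{-\theta-1}.$$

The function $\psi$ is log-convex, hence convex. Bounding it by its chord yields $C\le\theta^2(1/3+\psi(\theta)/6)$. By Bernoulli's inequality,

$$(1-\theta^2)\psi(\theta)=\Big(1+\frac{2\theta}{1-\theta}\Big)^\theta\le1+\frac{10}3\theta^2.$$

Consequently

$$C\le\frac{\theta^2}{1-\theta^2}\Big(\frac12+\frac29\theta^2\Big)\le0.54\,\frac{\theta^2}{1-\theta^2}.\qquad∎$$

### A.4 Proof of Lemma 5

Consider the map

$$\Phi(a,b,\tau)=\int(1,z)^\top\big(q(z)-\sigma(a+bz)\big)e^{-\theta z-\tau^2z^2}dz.$$

Near $(a,b,\tau)=(0,1,0)$, the integrand and its derivatives in $(a,b)$ are bounded by $C(1+z^2)e^{-\varepsilon|z|}$ for some $C,\varepsilon>0$. Thus $\Phi$ and these derivatives are continuous there. By (6), $\Phi(0,1,0)=0$. The Jacobian in $(a,b)$ at this point is $-\int(1,z)^\top(1,z)\sigma'e^{-\theta z}dz$, which is negative definite. The implicit function theorem gives zeros $(a_\tau,b_\tau)\to(0,1)$ as $\tau\to0$.

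For small $\tau\ne0$, let $x_1$ have the normal density proportional to $e^{-\theta z-\tau^2z^2}$, and let $P(y=1\mid x_1)=q(x_1)$. The equation $\Phi=0$ says that $S=a_\tau+b_\tau x_1$. By dominated convergence, the corresponding factor $\kappa(\tau)$ tends to $\kappa(q,\theta)$.

For $0<\omega<1$ replace the link with

$$(1-\omega)q(z)+\omega\,\sigma(a_\tau+b_\tau z).$$

The new link takes values in $(0,1)$, leaves $S$ and $Ey$ unchanged, and has factor $(1-\omega)\kappa(\tau)+\omega$. Varying $\tau$ and $\omega$ gives every required value. The link is nondecreasing if $q$ is. If $\theta=0$ and $q(z)+q(-z)=1$ a.e., then $Ey=1/2$. In all cases Ruud's constant is $b_\tau$. ∎

### A.5 Proof of Lemma 6

Let $J_t=E\sigma'(S)\mathbf x_t\mathbf x_t^\top$, and let $\mathbf z$ be the vector with blocks $J_t^{-1/2}\mathbf x_t$ and $(h\Omega)^{-1/2}\mathbf u$. Then $E\sigma'(S)\mathbf z\mathbf z^\top=I$. Every linear predictor $\mathbf x^\top\boldsymbol\gamma$ can be written uniquely as $S+\mathbf z^\top\boldsymbol\delta$. A model $m\supseteq t$ corresponds to the subspace $\mathbb R^{|t|}\oplus\operatorname{range}\Pi_m$, whose orthogonal projection we denote by $P_m$.

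Let $L(\boldsymbol\delta)$ be the log-likelihood minus its value at $\boldsymbol\delta=0$. It is concave, with gradient $\sqrt n\,\boldsymbol\xi$ at zero and Hessian $-nH(\boldsymbol\delta)$, where

$$\boldsymbol\xi=\frac1{\sqrt n}\sum_i(y_i-\sigma(S_i))\mathbf z_i,\qquad H(\boldsymbol\delta)=\frac1n\sum_i\sigma'(S_i+\mathbf z_i^\top\boldsymbol\delta)\mathbf z_i\mathbf z_i^\top.$$

The first block of $\boldsymbol\xi$ is $O_P(1)$. Given the responses and the true predictors, the second block has the law $N(0,\hat\kappa I_k)$, where

$$\hat\kappa=\frac1{nh}\sum_i(y_i-\sigma(S_i))^2\xrightarrow{P}\kappa.$$

Write this block as $\sqrt{\hat\kappa}\,\boldsymbol\zeta$. In particular $\|\boldsymbol\xi\|=O_P(\sqrt p)$.

We need two bounds in operator norm:

$$\|H(0)-I\|=O_P(\sqrt{p/n}),\qquad\|H(\boldsymbol\delta)-H(0)\|\le M_n\|\boldsymbol\delta\|\quad\text{with }M_n=O_P(1).\tag{11}$$

In the first bound, the blocks involving $\mathbf x_t$ have expected squared Frobenius norm $O(p/n)$. The remaining block of $H(0)$ is the sample second-moment matrix of $n$ independent centred isotropic vectors in $\mathbb R^k$ with bounded subgaussian norm. Such a matrix is within $O_P(\sqrt{k/n}+k/n)$ of the identity [14, Theorem 4.6.1].

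For the second bound, $|\sigma''|\le1$ and Hölder's inequality allow us to take

$$M_n=\sup_{\|\mathbf a\|=1}\frac1n\sum_i|\mathbf z_i^\top\mathbf a|^3.$$

The first block of $\mathbf z$ contributes $O_P(1)$ by the law of large numbers. For an $n\times k$ standard normal matrix $G$, Chevet's inequality [14, Theorem 8.7.1] gives $E\sup_{\|\mathbf a\|=1}\|G\mathbf a\|_3\le C(n^{1/3}+\sqrt k)$. As $k=o(\sqrt n)$, the second block also contributes $O_P(1)$.

*(i)* Let $\mathcal B$ be the ball $\|\boldsymbol\delta\|\le4\|\boldsymbol\xi\|/\sqrt n$. By (11),

$$\rho:=\sup_{\mathcal B}\|H(\boldsymbol\delta)-I\|=O_P(\sqrt{p/n}).$$

We work on the event $\rho\le1/4$. On the boundary of $\mathcal B$, Taylor's formula gives $L\le4\|\boldsymbol\xi\|^2-6\|\boldsymbol\xi\|^2<0$. By concavity, the maximizers $\hat{\boldsymbol\delta}_m$ of all models $m\supseteq t$ exist and lie in $\mathcal B$. Their score equations imply

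$$\|\sqrt n\,\hat{\boldsymbol\delta}_m-P_m\boldsymbol\xi\|\le4\rho\|\boldsymbol\xi\|.$$

For $m\subseteq m'$ put $\boldsymbol\Delta=\sqrt n(\hat{\boldsymbol\delta}_{m'}-\hat{\boldsymbol\delta}_m)$. Expansion about $\hat{\boldsymbol\delta}_{m'}$ gives $D_{m,m'}=\boldsymbol\Delta^\top H(\bar{\boldsymbol\delta})\boldsymbol\Delta$ for some $\bar{\boldsymbol\delta}\in\mathcal B$. Hence $\big|\sqrt{D_{m,m'}}-\|\boldsymbol\Delta\|\big|\le\rho\|\boldsymbol\Delta\|\le8\rho\|\boldsymbol\xi\|$. It follows that, uniformly in $m$ and $m'$,

$$\Big|\sqrt{D_{m,m'}}-\|(P_{m'}-P_m)\boldsymbol\xi\|\Big|\le16\rho\|\boldsymbol\xi\|=O_P(p/\sqrt n)=o_P(1).$$

The norm on the left equals $\sqrt{\hat\kappa}\,\|(\Pi_{m'}-\Pi_m)\boldsymbol\zeta\|$.

*(ii)* Suppose that $\gamma_j=0$ for some $j\in t\setminus\{0\}$. Then

$$E(\mathbf z^\top\boldsymbol\delta)^2=E\big(\mathbf x^\top(\boldsymbol\gamma-\boldsymbol\beta^*)\big)^2\ge\lambda_{\min}(E\mathbf x\mathbf x^\top)\,(\beta_j^*)^2.$$

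Since $\|E\mathbf z\mathbf z^\top\|$ is bounded, $\|\boldsymbol\delta\|\ge\varepsilon$ for a constant $\varepsilon>0$. Put $\varepsilon_n=\min\{\varepsilon,1/(4M_n)\}$, so that $1/\varepsilon_n=O_P(1)$. By (11), with probability tending to 1 we have $H\ge I/2$ on the ball of radius $\varepsilon_n$, and on its boundary

$$L\le\sqrt n\,\|\boldsymbol\xi\|\varepsilon_n-n\varepsilon_n^2/4\le-n\varepsilon_n^2/8.$$

As $L$ is concave and $L(0)=0$, the last bound persists outside the ball. The maximum of $L$ over model $t$ is nonnegative, so the assertion holds with $R_n=\varepsilon_n^2/4$. ∎
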